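# Sieve estimation in the change-plane Cox model with an arbitrary covariate distribution

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the change-plane Cox model when the $p$ covariates that define the subgroups have an arbitrary distribution, censoring depends on them in an unknown way, and $p$ grows with the sample size $n$. The consistency theorem of Wei & Kosorok (2018) is strengthened to a finite-sample oracle inequality for every sieve, with the minimax remainder $(p/n)\log(en/p)$. We then construct, in polynomial time, a sieve for which the error is of order $(p\log n/n)^{1/2}$ whenever little probability lies within a polynomially small angle of the plane. The construction needs neither a linearity condition nor an estimate of censoring weights. Up to logarithmic factors, no algorithm making polynomially many statistical queries can improve on this second rate.

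*Some key words*: Censoring; Minimax rate; Oracle inequality; Polynomial-time algorithm; Sieve estimation; Subgroup discovery.

## 1. INTRODUCTION

In a change-plane model, the response follows different laws on the two sides of an unknown hyperplane. Wei & Kosorok (2018) applied this idea to censored survival data as a means of discovering subgroups. We ask how accurately the subgroups can be found, and at what computational cost, when the shape of the covariate distribution is unrestricted.

Write $R=(X,Z,U)\in\mathbb R^p\times\mathbb R^{q_1}\times\mathbb R^{q_2}$ for the covariates, $T^\circ$ for the survival time and $C$ for the censoring time. Two assumptions are in force throughout.

*Assumption* 1. For an unknown baseline hazard $\lambda$, unit vector $\omega$, threshold $\gamma$ and coefficients $\beta=(\beta_1,\ldots,\beta_4)$, the conditional hazard of $T^\circ$ is
$$
\lambda(t\mid R)=\exp\{\beta_1^{\rm T}Z+\beta_4^{\rm T}U+(\beta_2+\beta_3^{\rm T}Z)1(\omega^{\rm T}X\ge\gamma)\}\lambda(t). \tag{1}
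$$

*Assumption* 2. Given $R$, the times $T^\circ$ and $C$ are independent.

The data are $n$ independent copies of $(R,T,\delta)$, where $T=\min(T^\circ,C)$ and $\delta=1(T^\circ\le C)$.

Wei & Kosorok (2018) proved that maximizing the partial likelihood over a dense sieve is consistent when $p$ is fixed and $X$ is continuous and independent of $(Z,U)$. Their sieve comes from sliced inverse regression, and further requires that $E(X\mid\omega^{\rm T}X)$ be linear and that censoring weights be estimated consistently. For fixed $p$ and regular designs, Deng et al. (2022) obtained the rate $n^{-1}$ and the limit law of the maximum partial likelihood estimator, extending Pons (2003), and Takeishi (2021) studied a smoothed estimator. In growing dimension, the rate $(p/n)\log(n/p)$ is known for classification (Massart & Nédélec, 2006) and for uncensored regression (Mukherjee et al., 2021). These rates concern global solutions of nonconvex problems.

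Halfspaces can be learned in polynomial time under any design if labels are flipped with a constant probability (Blum et al., 1998). When that probability varies with $X$, known algorithms match only the worst noise level (Diakonikolas et al., 2019), and there is evidence that recovering the halfspace is intractable (Diakonikolas & Kane, 2020). Covariate-dependent censoring appears to put model (1) in the second category. Correcting for it requires the baseline hazard, whose estimation in turn requires the subgroups.

Our main result, Theorem 2, breaks this circle. We know of no earlier polynomial-time estimator for (1) that is consistent without a condition on the shape of the design. It rests on Theorem 1, the oracle inequality for general sieves. Theorems 3 and 4 give the corresponding lower bounds.

## 2. METHODOLOGY

### 2·1. *Overview*

Put $d=p+1$ and $q=2q_1+q_2+1$, and let $V\in\mathbb R^d$ be $(X^{\rm T},1)^{\rm T}$ scaled to unit length. For $\theta=(\beta,w)$ with $w\in\mathbb R^d$, define
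$$
b_\beta(Z)=\beta_2+\beta_3^{\rm T}Z,\qquad \eta_\theta(R)=\beta_1^{\rm T}Z+\beta_4^{\rm T}U+b_\beta(Z)1(w^{\rm T}V\ge0).
$$
The true value is $\theta_0=(\beta_0,w_0)$, where $w_0$ is the unit vector in the direction of $(\omega_0^{\rm T},-\gamma_0)^{\rm T}$. A subscript zero denotes evaluation at $\theta_0$. We write $z_\pm=\max(\pm z,0)$ and take ${\rm sgn}(0)=1$. Our conditions involve a known constant $K\ge2$.

*Condition* 1. The coefficient $\beta_0$ belongs to $\mathcal B=[-K,K]^q$, and the entries of $Z$ and $U$ belong to $[-K,K]$.

*Condition* 2. Follow-up ends at a known time $\tau$, so that $C\le\tau$, and ${\rm pr}(T=\tau)\ge1/K$.

These are quantitative forms of Conditions 2, 4 and 5 of Wei & Kosorok (2018). The probability in Condition 2 is unconditional, so some covariate values may always be censored early. On $\Theta=\mathcal B\times\mathbb R^d$ we have $|\eta_\theta|\le M=qK^2$. The normalized log partial likelihood is
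$$
L_n(\theta)=n^{-1}\sum_{i=1}^n\delta_i\Big[\eta_\theta(R_i)-\log\sum_{j:T_j\ge T_i}\exp\{\eta_\theta(R_j)\}\Big].
$$

**Definition 1.** *A sieve is a nonempty, possibly data-dependent, set $\Theta_n\subset\Theta$. A sieve estimator is any $\hat\theta\in\Theta_n$ with $L_n(\hat\theta)\ge\sup_{\Theta_n}L_n-1/n$.*

Let $\mathcal B_n$ be a grid in $\mathcal B$ with mesh $1/(nqK)$. Moving $\beta$ to the nearest grid point changes $\eta_\theta$ by at most $1/n$. Our sieve contains one plane for each $\beta\in\mathcal B_n$.

The construction centres on the function $s_0$, where
$$
s_\theta(t)=E\{Y(t)e^{\eta_\theta(R)}\},\qquad Y(t)=1(T\ge t).
$$
A bracket for $s_0$ yields a plane whose error is at most a constant multiple of the width of the bracket, apart from sampling error. Conversely, a plane yields polynomially many brackets, one of which has width equal to a small fraction of the error of that plane. Alternating these steps reduces the error geometrically.

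### 2·2. *Removing the baseline hazard*

Let primes denote an independent observation, and put
$$
\Delta=\delta1(T\le T'),\qquad\Delta'=\delta'1(T'\le T).
$$
Set $\kappa=Ke^{3M+1}$. Fix $\beta$ and two functions $\underline s,\bar s:[0,\tau]\to[1/\kappa,\kappa]$, intended as lower and upper bounds for $s_0$.

Given $\beta$, the predictor $\eta_\theta(R)$ has two possible values. Call the larger $\eta^+(R)$ and the smaller $\eta^-(R)$, and let
$$
r^+(t,R)=\frac{e^{\eta^+(R)}}{\bar s(t)},\qquad r^-(t,R)=\frac{e^{\eta^-(R)}}{\underline s(t)},\qquad\chi=1(r^+\ge r^-).
$$
A pair of observations defines two residuals and a loss:
$$
\xi^\pm=\pm\kappa^{-2}\{\Delta'\chi(T',R)r^\pm(T',R)-\delta\chi(T,R)\}, \tag{2}
$$
$$
\ell(w)=\xi^+(w^{\rm T}\tilde V)_++\xi^-(w^{\rm T}\tilde V)_-,\qquad\tilde V={\rm sgn}\{b_\beta(Z)\}V. \tag{3}
$$
In (2), the second subject acts as a clock for the exposure of the first, so the censoring distribution is never estimated. Since $|\xi^\pm|\le1$ and $\xi^++\xi^-\ge0$, the loss is convex and positively homogeneous, and $|\ell(w)|\le|w^{\rm T}V|$.

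### 2·3. *Generating candidate planes*

Call a function $N$ on $\mathbb R^d$ a gauge if it is convex, positively homogeneous and positive away from the origin. Let $\pi_N$ be the distribution with density proportional to $e^{-N}$. For a tuning parameter $\rho\in(0,1]$, put
$$
\varepsilon_m=\{d\log(n/\rho)/m\}^{1/2}.
$$

*Algorithm* 1. Candidate planes for a given bracket.

> Input: $\beta$, $\underline s$, $\bar s$, $\rho$ and $m$ disjoint pairs of observations.
>
> Set $N_0(w)=\|w\|$. For $k=1,\ldots,m$:
>
> 1. Draw $n^6$ independent points, each with law within $n^{-10}$ of $\pi_{N_{k-1}}$ in total variation. Let $\hat w_k$ be their mean and $\hat\Sigma_k$ their uncentred second moment matrix.
> 2. Compute $V_k$ and $\ell_k$ from the $k$th pair, and set $c_k=\max\{(2V_k^{\rm T}\hat\Sigma_kV_k)^{1/2},\rho n^{-2}\}$.
> 3. Set $N_k=N_{k-1}+\varepsilon_m\ell_k/c_k$.
>
> Output: $\hat w_1,\ldots,\hat w_m$.

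The sampler is described in the Appendix. Each call has a polynomial time limit and returns zero if it fails, so the algorithm is always defined.

Losses with two slopes are familiar in learning noisy halfspaces (Bylander, 1994; Diakonikolas et al., 2019), as is division by the current margin (Chen et al., 2020; Chandrasekaran et al., 2025; Diakonikolas & Zarifis, 2025). Algorithm 1 combines these devices with exponential weighting by log-concave sampling, as used by Foster et al. (2018).

### 2·4. *Updating the bracket*

Fix $\alpha\in(0,1)$, a current value $\tilde\theta$ and $m$ new observations. Let $\hat s$ be the empirical version of $s_{\tilde\theta}$. Place knots at $0$, at $\tau$, and at the observed failure times whose ranks have the form $\lceil(1+\alpha)^j\rceil$ for an integer $j\ge0$. A cell is a knot or an open interval between successive knots.

Let $\mathcal G$ consist of the nonincreasing functions that are constant on cells and take values in
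$$
\{0\}\cup\big\{(1+\alpha)^{-j}:j=0,\ldots,\lceil\log m/\log(1+\alpha)\rceil\big\}.
$$
Let $\mathcal F$ consist of the functions
$$
a\hat s+\kappa(f-f')+a',\qquad f,f'\in\mathcal G,\quad a,a'\in n^{-1}\mathbb Z\cap[-n,n], \tag{4}
$$
truncated to $[1/\kappa,\kappa]$. The geometric grid for monotone functions follows Birgé (1987).

To choose from a finite set $\mathcal C\subset\Theta$, we adapt the minimum distance rule of Yatracos (1985). Put $\psi_\theta=e^{\eta_\theta(R)}/\{e^{\eta_\theta(R)}+e^{\eta_\theta(R')}\}$, and minimize over $\theta\in\mathcal C$ the criterion
$$
\max_{\theta_1,\theta_2\in\mathcal C}\Big|\mathbb P_m\big[{\rm sgn}(\psi_{\theta_1}-\psi_{\theta_2})\{\Delta-(\Delta+\Delta')\psi_\theta\}\big]\Big|, \tag{5}
$$
where $\mathbb P_m$ averages over $m$ new disjoint pairs.

*Algorithm* 2. The sieve $\hat\Theta_n$.

> Input: the data, $K$, $\tau$, $\alpha$ and $\rho$.
>
> Set $J=\lfloor\log_2(n/10)\rfloor$ and form disjoint folds of sizes $5\times2^j$ $(j=1,\ldots,J)$.
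>
> For each $\beta\in\mathcal B_n$, start from $\tilde\theta_0=(\beta,0)$ and do the following for $j=1,\ldots,J$, with $m=2^j$:
>
> 1. Build $\mathcal F$ from $\tilde\theta_{j-1}$ and the first $m$ observations of fold $j$.
> 2. For every $(\underline s,\bar s)\in\mathcal F^2$, run Algorithm 1 on the next $2m$ observations. Collect all the points $(\beta,\hat w_k)$ in $\mathcal C$.
> 3. Let $\tilde\theta_j$ minimize (5), computed from the last $2m$ observations.
>
> Output: the set $\hat\Theta_n$ of final values $\tilde\theta_J$, one for each $\beta$.

## 3. CONSISTENCY AND RATES

Under an arbitrary design the parameter need not be identifiable, so we first measure error through hazard ratios. Put $g_\theta=\eta_\theta-\eta_0$ and
$$
D(\theta)=E\big[\Delta\{g_\theta(R)-g_\theta(R')\}^2\big].
$$
This is the squared error in the log hazard ratio of two subjects, counted when their order of failure is observed. Corollary 1 converts it to a misclassification probability.

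The letter $A$ denotes positive constants that depend only on $(q,K)$ and may change between appearances. The constants implicit in $\lesssim$ and $\asymp$ are of the same kind.

**Theorem 1** (Oracle inequality for a general sieve). *Suppose that Conditions 1 and 2 hold, $n\ge d$ and $x\ge1$. With probability at least $1-10e^{-x}$, every sieve $\Theta_n$ and corresponding estimator $\hat\theta$ satisfy*
$$
\inf_{\theta\in\Theta_n}D(\theta)\le D(\hat\theta)\le A\Big\{\inf_{\theta\in\Theta_n}D(\theta)+\frac{d\log(en/d)+x}{n}\Big\}.
$$

Thus, when $p=o(n)$, a sieve estimator is consistent in $D$ if and only if $\inf_{\Theta_n}D\to0$ in probability. All four theorems are proved in the Appendix.

Theorem 1 of Wei & Kosorok (2018) is a consequence. In their setting $X$ puts no mass on hyperplanes, so $D$ is continuous on their compact parameter set and a dense sieve has $\inf D\to0$. If $D(\theta)=0$, then $g_\theta$ is constant among subjects with positive exposure, and $\theta$ reproduces the law of the data after the baseline is rescaled. Under the identifiability used in their proof, $\theta_0$ is therefore the only zero of $D$. Compactness then gives $\hat\theta\to\theta_0$ in probability.

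The next theorem removes the need to assume that a good sieve is available. Running time counts real arithmetic operations, evaluations of elementary functions and uniform random draws. Define
$$
\mu(\rho)={\rm pr}(|w_0^{\rm T}V|<\rho).
$$

**Theorem 2** (Rate of the polynomial-time sieve estimator). *Suppose that Conditions 1 and 2 hold and $n\ge\max(d,20)$. There is an $\alpha$, depending only on $(q,K)$, such that the following holds for every $\rho\in(0,1]$. The maximizer $\hat\theta$ of $L_n$ over $\hat\Theta_n$ can be computed in time $n^A$, and with probability at least $1-A/n$,*
$$
D(\hat\theta)\le A\Big[\Big\{\frac{d\log(n/\rho)}{n}\Big\}^{1/2}+\mu(\rho)\Big].
$$

The design enters only through $\mu(\rho)$, and $\rho$ may be very small. For any fixed distribution with no mass on the true plane, the choice $\rho=1/n$ gives consistency. This dispenses with Assumption 3 and Conditions 1 and 6 of Wei & Kosorok (2018), and weakens their Condition 3.

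For growing $p$, suppose for example that $E\|X\|$, $|\gamma_0|$ and the density of $\omega_0^{\rm T}X$ are bounded by $n^a$ for some $a\ge0$. Markov's inequality gives $\mu(n^{-3a-2})\le9/n$. The rate is then $(p\log n/n)^{1/2}$, and the estimator is consistent whenever $p\log n=o(n)$.

A plane and its negative define the same partition. Accordingly, let ${\rm err}(w)$ be the smaller of ${\rm pr}\{{\rm sgn}(w^{\rm T}V)\ne{\rm sgn}(w_0^{\rm T}V)\}$ and its complement. Let $p_*$ be the probability of the smaller true subgroup.

**Corollary 1** (Subgroup recovery). *In addition to Conditions 1 and 2, suppose that ${\rm pr}(T=\tau\mid R)\ge1/K$, that ${\rm pr}(\delta=1)\ge1/K$, and that the law of $R$ is at least $1/K$ times the product of the laws of $X$ and $(Z,U)$. Then, for every $\theta=(\beta,w)\in\Theta$,*
$$
E\{b_{\beta_0}(Z)^2\}\min\{{\rm err}(w),p_*\}\le AD(\theta).
$$
*The upper bounds of Theorems 1 and 2 therefore apply to the left-hand side.*

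*Proof.* By (A3) in the Appendix and the first two hypotheses, $D(\theta)\gtrsim{\rm var}\{g_\theta(R)\}$. Let $I$ and $I_0$ be the subgroup indicators for $w$ and $w_0$. Write the variance as $\min_cE(g_\theta-c)^2$, pass to the product law, and condition on $(Z,U,I)$. This gives
$$
{\rm var}\{g_\theta(R)\}\ge K^{-1}E\{b_{\beta_0}(Z)^2\}\,E\{{\rm var}(I_0\mid I)\}.
$$
The last factor is at least half the smallest error probability of the four predictors $I$, $1-I$, $0$ and $1$ of $I_0$. That smallest probability is $\min\{{\rm err}(w),p_*\}$. □

## 4. LOWER BOUNDS

Both lower bounds hold in the submodel
$$
Z=U=0,\qquad\lambda(t\mid X)=1+1(\omega^{\rm T}X\ge\gamma),\qquad C=\tau=1/4, \tag{6}
$$
which satisfies Conditions 1 and 2 with $K=2$. In this section $c$ is a positive absolute constant.

**Theorem 3** (Minimax bound). *For $2\le p<n$ there is a distribution of $X$ such that every estimator in model (6) satisfies*
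$$
\sup_{\omega,\gamma}E\{D(\hat\theta)\}\ge c\,\frac{d\log(en/d)}{n}.
$$

This is the analogue for censored data of a bound of Massart & Nédélec (2006). Together with Theorem 1 for $\Theta_n=\Theta$, it identifies the minimax rate over all designs. In particular, the logarithm that separates Theorem 1 from the rate of Deng et al. (2022) cannot be removed without restricting the design. Padding $X$ with zeros covers $p\ge n$, so uniform consistency is possible exactly when $p=o(n)$.

To assess Theorem 2 we use the statistical query model (Kearns, 1998; Feldman et al., 2017). An algorithm in this model adaptively submits functions $\phi(R,T,\delta)$ with values in $[-1,1]$. Any answer within $\max[1/n,\{{\rm var}(\phi)/n\}^{1/2}]$ of $E(\phi)$ is admissible, which mimics the accuracy of a sample mean.

**Theorem 4** (Statistical query bound). *Let $n$ be sufficiently large, $(\log n)^5\le p\le n$ and $X\sim N(0,I_p)$. For any randomized algorithm making at most $n^{\log n}/8$ queries, there are a plane in model (6) and admissible answers such that, with probability at least $1/2$,*
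$$
D(\hat\theta)\ge c\,(p/n)^{1/2}(\log n)^{-5/2}.
$$

The distributions used in the proof satisfy $\mu(n^{-5})\le9/n$, so Theorem 2 gives the rate $(p\log n/n)^{1/2}$ for them when $p<n$. We take the idea of hiding a small Gaussian halfspace from Diakonikolas et al. (2023). Their bound for classification corresponds to an error of roughly $p^{1/4}n^{-1/2}$. We obtain $p^{1/2}$ by retaining the signs of the correlations between alternatives.

## 5. FUTURE WORK

Algorithm 2 establishes what can be achieved in polynomial time. The degree of the polynomial is large and depends on $(q,K)$, and we make no claim about numerical performance. A practical version would need to replace the enumeration of coefficients and brackets by local updates.

Theorem 4 concerns a restricted model of computation. It is evidence for, but not a proof of, the corresponding statement about all polynomial-time algorithms with access to individual observations. We also leave open whether $\mu(\rho)$ can be removed from Theorem 2, and how to construct confidence intervals for $\beta$ in this generality.

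## APPENDIX

### *Preliminaries*

Time integrals are over $[0,\tau]$. Put $y(t\mid R)={\rm pr}(T\ge t\mid R)$ and $F(t)={\rm pr}(T\le t,\delta=1)$. By Assumptions 1 and 2, for bounded $\phi$,
$$
E\{\delta\phi(T,R)\mid R\}=\int\phi(t,R)y(t\mid R)e^{\eta_0(R)}\lambda(t)\,{\rm d}t. \tag{A1}
$$
Hence ${\rm d}F=s_0\lambda\,{\rm d}t$ and
$$
E(\Delta\mid R,R')=e^{\eta_0(R)}\int y(t\mid R)y(t\mid R')\lambda(t)\,{\rm d}t. \tag{A2}
$$
For $j=1,2$, let $D_j(\theta)=E\{\Delta|g_\theta(R)-g_\theta(R')|^j\}$. Then $D=D_2\le4MD_1$ and $D_1\le4M$. Since $e^{-M}/K\le s_\theta\le e^M$, (A2) gives
$$
D_j(\theta)\asymp\int H_j(t,\theta)\,{\rm d}F(t),\qquad H_j(t,\theta)=E\{Y(t)Y'(t)|g_\theta(R)-g_\theta(R')|^j\}. \tag{A3}
$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets picks out at most $\mathcal N$ subsets from any $2m$ points, and let $\mathbb P_m$ be the empirical measure of $m$ draws from $P$. With probability at least $1-8e^{-x}$, every set $B$ in the class satisfies
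$$
|\mathbb P_mB-PB|\le2\{\max(\mathbb P_mB,PB)(\log\mathcal N+x)/m\}^{1/2}. \tag{A4}
$$
In particular, each of $\mathbb P_mB$ and $PB$ is at most twice the other plus $4(\log\mathcal N+x)/m$.

### *Proof of Theorem 1*

Put $\epsilon=\{d\log(en/d)+x\}/n$. Write $a\approx b$ if $a\le Ab+A\epsilon$ and $b\le Aa+A\epsilon$. By Definition 1, it suffices to prove that, uniformly over $\Theta$,
$$
L_n(\theta_0)-L_n(\theta)\approx D(\theta). \tag{A5}
$$
As $D$ is bounded, we may assume that $\epsilon$ is smaller than a suitable constant.

We first compare the likelihood with variances within risk sets. Condition on all covariates and censoring times, and fix $\theta$. Let $t_k$ be the $k$th observed failure time and $i_k$ the subject who fails. Given $t_k$ and the earlier failures, $i_k$ is drawn from the risk set with probabilities proportional to $e^{\eta_0(R_i)}$ (Cox, 1975). Writing $E_k$ for expectation under this distribution, we have
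$$
n\{L_n(\theta_0)-L_n(\theta)\}=\sum_k\zeta_k,\qquad\zeta_k=\log E_k(e^{g_\theta})-g_\theta(R_{i_k}).
$$
Terms after the last failure are zero.

Let $v_k$ be the variance of $g_\theta$ under the uniform distribution on the risk set. Taylor's formula gives $E_k\zeta_k=\int_0^1(1-u){\rm var}_{k,u}(g_\theta)\,{\rm d}u$, where ${\rm var}_{k,u}$ uses weights proportional to $e^{\eta_0+ug_\theta}$. These weights are within constant factors of uniform, so $E_k\zeta_k\asymp v_k$. Moreover, $|\zeta_k-E_k\zeta_k|\le4M$, and the conditional variance of $\zeta_k$ is at most $AE_k\zeta_k$. For a sufficiently small constant $a>0$, therefore,
$$
E_k\exp\{\pm a(\zeta_k-E_k\zeta_k)\}\le\exp(aE_k\zeta_k/2).
$$
Iteration and Markov's inequality show that, with probability at least $1-2e^{-z}$,
$$
\Big|\sum_k(\zeta_k-E_k\zeta_k)\Big|\le\frac12\sum_kE_k\zeta_k+z/a.
$$

By Sauer's lemma, planes produce at most $(en/d)^d$ labellings of the sample. Take a union bound over these labellings and over $\mathcal B_n$, noting that $\log|\mathcal B_n|\lesssim\log n\le d\log(en/d)$. Rounding $\beta$ to $\mathcal B_n$ changes $\sum\zeta_k$ and $\sum v_k$ by at most a constant. Thus, with probability at least $1-2e^{-x}$, uniformly over $\Theta$,
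$$
L_n(\theta_0)-L_n(\theta)\approx n^{-1}\sum_kv_k. \tag{A6}
$$

We next pass to the population. Consider the sets $\{(g_\theta-c)^2Y(t)>u\}$, indexed by $\theta$, $c$, $t$ and $u\ge0$. On $2n$ points there are at most $(2en/d)^d$ labellings by planes and $2n+1$ risk sets. For a fixed labelling, the $4n$ quantities $g_\theta(R_i)-c\pm u^{1/2}$ are affine in $(\beta,c,u^{1/2})$, and so have at most $(An)^{q+2}$ sign patterns. Hence $\log\mathcal N\lesssim d\log(en/d)$. This remains true after adding the sets $\{T\le t,\delta=1\}$, $\{T<t,\delta=1\}$ and $\{T=\tau\}$.

Work on the event (A4) for this class, so that $\mathbb P_nY(\tau)\ge1/(4K)$. Define
$$
Q(t)=\min_{|c|\le2M}P\{(g_\theta-c)^2Y(t)\},
$$
and define $Q_n$ with $\mathbb P_n$ in place of $P$. Integrating the consequence of (A4) over $u\in[0,16M^2]$ gives $Q_n(t)\approx Q(t)$, uniformly in $(\theta,t)$. Since $Q$ is bounded and nonincreasing, the level sets of $\delta Q(T)$ also belong to the class. As $v_k=Q_n(t_k)/\mathbb P_nY(t_k)$, it follows that
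$$
n^{-1}\sum_kv_k\asymp\mathbb P_n\{\delta Q_n(T)\}\approx\mathbb P_n\{\delta Q(T)\}\approx\int Q\,{\rm d}F.
$$
Finally, $H_2(t,\theta)=2P\{Y(t)\}Q(t)\asymp Q(t)$. Together with (A3) and (A6), this proves (A5). □

### *Lemmas for Theorem 2*

We may assume that $n$ exceeds a constant depending on $(q,K)$. The constants in the three lemmas do not depend on $\alpha$.

**Lemma A1.** *Let $\beta$ be a point of $\mathcal B_n$ nearest to $\beta_0$. Suppose that the fixed functions $\underline s$ and $\bar s$ satisfy*
$$
e^{1/n}\underline s\le s_0\le e^{-1/n}\bar s, \tag{A7}
$$
*and put $B=\int(\bar s-\underline s)\,{\rm d}F$. With probability at least $1-An^{-2}$, the output of Algorithm 1 satisfies*
$$
\min_kD_1(\beta,\hat w_k)\lesssim B+\varepsilon_m+\mu(\rho).
$$

*Proof.* Since $D_1$ is bounded, we may assume that $h=\varepsilon_m$ is smaller than a suitable absolute constant.

*Step 1: the mean loss.* Put $\nu(t,R)=e^{\eta_0(R)}/s_0(t)$. By (A1) and independence of the two subjects,
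$$
E(\xi^\pm\mid R)=\pm\kappa^{-2}\int y\chi(r^\pm-\nu)\,{\rm d}F.
$$
Let $\sigma={\rm sgn}(w_0^{\rm T}V)$, and let $\varsigma$ be the sign of $\sigma\,{\rm sgn}\{b_\beta(Z)\}$. Then $\eta^\varsigma=\eta_{(\beta,w_0)}$, which is within $1/n$ of $\eta_0$. By (A7),
$$
e^{\eta^\varsigma}/\bar s\le\nu\le e^{\eta^\varsigma}/\underline s.
$$
Consequently $S(R)=-E(\xi^\varsigma\mid R)$ satisfies $0\le S(R)\lesssim B$. Also,
$$
G(R)=E(\xi^++\xi^-\mid R)=\kappa^{-2}\int y(r^+-r^-)_+\,{\rm d}F
$$
lies in $[0,1]$. Since $\varsigma\tilde V=\sigma V$, (3) gives
$$
E\{\ell(w)\mid R\}=G(R)(\sigma w^{\rm T}V)_--S(R)\sigma w^{\rm T}V. \tag{A8}
$$
In particular, $E\{\ell(w_0)\mid R\}\le0$.

The identity
$$
r^+-r^-=(e^{\eta^+}-e^{\eta^-})/\bar s-e^{\eta^-}(1/\underline s-1/\bar s)
$$
shows that $|b_\beta(Z)|\int y\,{\rm d}F\lesssim G(R)+B$. Let $I_w=1\{{\rm sgn}(w^{\rm T}V)\ne\sigma\}$. For $\theta=(\beta,w)$ we have $|g_\theta|\le|b_\beta|I_w+1/n$ and $H_1(t,\theta)\le2E\{Y(t)|g_\theta|\}$. Hence (A3) yields
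$$
D_1(\beta,w)\lesssim E\{G(R)I_w\}+B+1/n. \tag{A9}
$$

*Step 2: properties of the gauges.* For a gauge $N$, let $\bar w_N$ be the mean of $\pi_N$, and put $c_N(v)=\int|w^{\rm T}v|\,{\rm d}\pi_N(w)$. If $N(u)=1$, subadditivity gives $e^{-N(w+u)}\ge e^{-1}e^{-N(w)}$. A change of variable then yields
$$
c_N(v)\ge e^{-1}\int|(w+u)^{\rm T}v|\,{\rm d}\pi_N(w)\ge e^{-1}\{|u^{\rm T}v|-c_N(v)\}.
$$
By homogeneity, for all $u$ and $v$,
$$
|u^{\rm T}v|\le4N(u)c_N(v). \tag{A10}
$$
Since $\pi_N$ is log-concave, Borell's lemma (Borell, 1974) provides an absolute constant $A_0$ such that
$$
\int\exp\big[|w^{\rm T}v|/\{A_0c_N(v)\}\big]\,{\rm d}\pi_N(w)\le2\qquad(v\ne0). \tag{A11}
$$

Let $\Sigma$ be the second moment matrix of $\pi_N$. By (A11), $c_N(v)\le(v^{\rm T}\Sigma v)^{1/2}\lesssim c_N(v)$ and $\int\|\Sigma^{-1/2}w\|^4\,{\rm d}\pi_N\lesssim d^2$. After standardization by $\Sigma$, the first two sample moments of $n^6$ exact draws therefore have mean squared errors at most $Ad^2n^{-6}$, in the Euclidean and Frobenius norms. Apply Chebyshev's inequality and allow for the total variation error. If $N=N_{k-1}$ is a gauge, then with conditional probability at least $1-An^{-4}$, for all $v$,
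$$
|(\hat w_k-\bar w_N)^{\rm T}v|\le c_N(v)/2,\qquad c_N(v)\le(2v^{\rm T}\hat\Sigma_kv)^{1/2}\le Ac_N(v). \tag{A12}
$$
We analyse the run in which exact moments are substituted whenever (A12) fails. It agrees with the actual run with probability at least $1-An^{-3}$.

By (A10) and (A12), $|h\ell_k(w)/c_k|\le4hN_{k-1}(w)\le N_{k-1}(w)/2$. Each $\ell_k$ is convex and positively homogeneous, so by induction every $N_k$ is a gauge, with
$$
2^{-k}\|w\|\le N_k(w)\le2^k\|w\|. \tag{A13}
$$

*Step 3: a bound on the total loss.* Put $\Gamma_k=\int e^{-N_k(w)}\,{\rm d}w$ and $u_k=c_k^{-1}\int\ell_k\,{\rm d}\pi_{N_{k-1}}$, so that $|u_k|\le1$. The inequality $e^{-z}\le1-z+z^2e^{|z|}$ and (A11) give
$$
\log(\Gamma_k/\Gamma_{k-1})=\log\int e^{-h\ell_k/c_k}\,{\rm d}\pi_{N_{k-1}}\le-hu_k+Ah^2.
$$
On the other hand, $c_k\ge\rho n^{-2}$ implies $N_m\le(1+n^3/\rho)N_0$, so that $\Gamma_m/\Gamma_0\ge(1+n^3/\rho)^{-d}$. Thus
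$$
\sum_ku_k\lesssim h^{-1}d\log(n/\rho)+hm\lesssim m\varepsilon_m.
$$
Let $\bar u_k$ be the expectation of $u_k$ given everything generated before the $k$th pair is read. By the Azuma–Hoeffding inequality, with probability at least $1-n^{-2}$,
$$
m^{-1}\sum_k\bar u_k\lesssim\varepsilon_m. \tag{A14}
$$

*Step 4: from loss to misclassification.* The divisor $c_k$ depends on the $k$th pair only through $V_k$. By (A8), $N_k(w_0)$ is therefore a nonnegative supermartingale starting at 1. With probability at least $1-n^{-2}$ it never exceeds $n^2$, and we work on this event.

Fix $k$ and write $N=N_{k-1}$. For any value of $V_k$ with $|w_0^{\rm T}V_k|\ge\rho$, (A10) gives $c_N(V_k)\ge\rho/(4n^2)$, and hence $c_k\lesssim c_N(V_k)$. If $I_{\hat w_k}=1$, then $\sigma\hat w_k^{\rm T}V\le0$, and (A12) gives
$$
\int(\sigma w^{\rm T}V)_-\,{\rm d}\pi_N(w)=\{c_N(V)-\sigma\bar w_N^{\rm T}V\}/2\ge c_N(V)/4.
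$$
Integrate (A8) with respect to $\pi_N$, divide by $c_k$, and average over the new covariate with $\hat w_k$ held fixed. The result is
$$
\bar u_k\ge A^{-1}\big[E\{G(R)I_{\hat w_k}\}-\mu(\rho)\big]-AB.
$$
Combining this with (A9) and (A14) proves the lemma. □

**Lemma A2.** *For fixed $\tilde\theta\in\Theta$ and $2\le m\le n$, the family in (4) satisfies $|\mathcal F|\le n^{A/\alpha}$. With probability at least $1-An^{-2}$, it contains functions satisfying (A7) and*
$$
\int(\bar s-\underline s)\,{\rm d}F\lesssim\alpha D_1(\tilde\theta)+(\log n/m)^{1/2}.
$$

*Proof.* There are at most $A\alpha^{-1}\log n$ cells, and the same bound holds for the number of permitted values. The number of nonincreasing sequences of length $a$ with $b$ possible values is at most $2^{a+b}$. This bounds $|\mathcal G|$ and hence $|\mathcal F|$.

Let $\hat F$ be the empirical version of $F$. The sets $\{T\le t,\delta=1\}$ and $\{T\ge t,\exp(\eta_{\tilde\theta})>u\}$ pick out at most $Am^2$ subsets from $2m$ points. By (A4) and integration over $u$, with probability at least $1-An^{-2}$,
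$$
\|\hat F-F\|_\infty+\|\hat s-s_{\tilde\theta}\|_\infty\lesssim(\log n/m)^{1/2}. \tag{A15}
$$

We first bracket an arbitrary nonincreasing $f:[0,\tau]\to[0,1]$. On each cell, round its supremum up and its infimum down to permitted values. This gives $\underline f\le f\le\bar f$ with $\underline f,\bar f\in\mathcal G$.

Write $t_{(i)}$ for the failure time of rank $i$, and $t_{(i)}^+$ for the next knot. The first open cell contains no failure times. The open cell following a knot of rank $i$ contains at most $\alpha i$ of them, because $\lceil(1+\alpha)z\rceil-\lceil z\rceil-1<\alpha z$. The integral of the cellwise oscillation of $f$ with respect to $\hat F$ is therefore at most
$$
\frac{\alpha}{m}\sum_{\text{knot ranks }i}i\{f(t_{(i)})-f(t_{(i)}^+)\}\le\frac{\alpha}{m}\sum_lf(t_{(l)})=\alpha\int f\,{\rm d}\hat F.
$$
The inequality follows by writing $i=\sum_{l\le i}1$ and telescoping. Rounding a value $z$ changes it by at most $\alpha z+1/m$, so
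$$
\int(\bar f-\underline f)\,{\rm d}\hat F\le4\alpha\int f\,{\rm d}\hat F+2/m.
$$
For a nonincreasing function with values in $[0,1]$, the integrals under $F$ and $\hat F$ differ by at most $\|\hat F-F\|_\infty$. Thus
$$
\int(\bar f-\underline f)\,{\rm d}F\le4\alpha\int f\,{\rm d}F+A(\log n/m)^{1/2}. \tag{A16}
$$

We now express the error in $s_{\tilde\theta}$, up to scale, through two small monotone functions. Put $g=g_{\tilde\theta}$, $\bar g=E\{g(R)\mid T=\tau\}$ and $a=e^{-\bar g}$. Then
$$
s_0=as_{\tilde\theta}+\kappa(f_+-f_-),\qquad f_\pm(t)=\kappa^{-1}E\{Y(t)(e^{\eta_0}-ae^{\eta_{\tilde\theta}})_\pm\}.
$$
Both $f_+$ and $f_-$ are nonincreasing with values in $[0,1]$. Condition 2 and Jensen's inequality give
$$
f_+(t)+f_-(t)\lesssim E\{Y(t)|g(R)-\bar g|\}\le KE\{Y(t)Y'(\tau)|g(R)-g(R')|\}\le KH_1(t,\tilde\theta).
$$
By (A3), $\int(f_++f_-)\,{\rm d}F\lesssim D_1(\tilde\theta)$.

Let $\hat a$ be a multiple of $1/n$ nearest to $a$. By (A15), there is a multiple $z$ of $1/n$ with
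$$
\|\hat a\hat s-as_{\tilde\theta}\|_\infty+2e^M/n\le z\lesssim(\log n/m)^{1/2}.
$$
The functions
$$
\bar s=\hat a\hat s+\kappa(\bar f_+-\underline f_-)+z,\qquad\underline s=\hat a\hat s+\kappa(\underline f_+-\bar f_-)-z
$$
satisfy (A7), and (A16) bounds their width as claimed. Truncation does not increase the width, and it preserves (A7) because $e^{\pm1/n}s_0$ takes values in $[1/\kappa,\kappa]$. □

**Lemma A3.** *For a fixed finite set $\mathcal C$, with probability at least $1-n^{-2}$, any minimizer $\check\theta$ of (5) satisfies*
$$
D_1(\check\theta)\lesssim\min_{\theta\in\mathcal C}D_1(\theta)+\{\log(n|\mathcal C|)/m\}^{1/2}.
$$

*Proof.* Define $\|\phi\|_*=E\{(\Delta+\Delta')|\phi(R,R')|\}$. By (A2), the average in (5) has expectation
$$
E\{(\Delta+\Delta')\,{\rm sgn}(\psi_{\theta_1}-\psi_{\theta_2})(\psi_0-\psi_\theta)\}.
$$
By Hoeffding's inequality, with the stated probability all $|\mathcal C|^3$ averages are within $z=A\{\log(n|\mathcal C|)/m\}^{1/2}$ of their expectations.

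The criterion at any $\theta\in\mathcal C$, and hence also at $\check\theta$, is then at most $\|\psi_\theta-\psi_0\|_*+z$. Taking $(\theta_1,\theta_2)=(\check\theta,\theta)$ in both criteria and subtracting gives
$$
\|\psi_{\check\theta}-\psi_\theta\|_*\le2\|\psi_\theta-\psi_0\|_*+4z.
$$
The derivative of the logistic function is bounded above and away from zero on $[-2M,2M]$, so $\|\psi_\theta-\psi_0\|_*\asymp D_1(\theta)$. The triangle inequality completes the proof. □

### *Proof of Theorem 2*

Consider the run of Algorithm 2 for a grid point nearest to $\beta_0$. The three steps of round $j$ use independent observations that have not been used earlier in that run. We can therefore apply Lemmas A2, A1 and A3 in turn, conditioning each time on the preceding steps. Lemma A1 is needed only for the single bracket supplied by Lemma A2.

Since $|\mathcal C|\le m|\mathcal F|^2\le n^{A/\alpha}$, we obtain, with probability at least $1-An^{-2}$,
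$$
D_1(\tilde\theta_j)\le A_1\alpha D_1(\tilde\theta_{j-1})+A_1\{\alpha^{-1/2}\varepsilon_{2^j}+\mu(\rho)\},
$$
where $A_1\ge1$ does not depend on $\alpha$. Choose $\alpha=1/(2A_1)$. As $2^J\ge n/20$, iteration shows that, with probability at least $1-A/n$,
$$
D_1(\tilde\theta_J)\lesssim2^{-J}+\sum_{j=1}^J2^{j-J}\{\varepsilon_{2^j}+\mu(\rho)\}\lesssim\varepsilon_n+\mu(\rho).
$$
Because $D\le4MD_1$, the same bound holds for $\inf_{\hat\Theta_n}D$. Apply Theorem 1 with $x=\log n$. Its remainder is at most $A\varepsilon_n^2$, which proves the error bound if $\varepsilon_n\le1$. Otherwise the bound follows from boundedness of $D$.

It remains to count operations. Suppose that a convex body in $\mathbb R^d$ is given by a membership test and lies between known concentric balls with radii $r_1<r_2$. A point with law within total variation distance $\epsilon$ of uniform can then be generated in time polynomial in $d$, $\log(r_2/r_1)$ and $1/\epsilon$. This follows from ellipsoidal rounding (Grötschel et al., 1988) and the hit-and-run bound of Lovász & Vempala (2006).

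If $u$ is uniform on $\{N\le1\}$ and $\xi$ is an independent gamma variable with shape $d+1$ and unit scale, then $\xi u$ has density proportional to $\int_{N(w)}^\infty e^{-z}\,{\rm d}z=e^{-N(w)}$. By (A13), each draw used in Lemma A1 thus takes time polynomial in $n$. We impose this time limit on every call. The sizes of $\mathcal B_n$, $\mathcal F$ and $\mathcal C$ are at most $n^A$, and both (5) and $L_n$ are optimized by enumeration. □

### *Proof of Theorem 3*

In model (6) we have $y\ge1/2$, so (A2) gives
$$
D(\theta)\ge{\rm var}\{g_\theta(R)\}/8. \tag{A17}
$$
Let $f_1$ and $f_0$ be the densities of $(T,\delta)$ inside and outside the subgroup. Their ratio is $f_1/f_0=2^\delta e^{-T}\in[1/2,2]$. The two Kullback–Leibler divergences between them are $(2\log2-1)E_{f_1}(T)$ and $(1-\log2)E_{f_0}(T)$, whose sum is at most $1/4$.

Let $k=\lfloor p/2\rfloor$, and let $m$ be the smallest integer with $m\ge16$ and $m\log m\ge n/k$. Let $u_1,\ldots,u_m$ be equally spaced on the unit circle. Take $X$ uniform on the $km$ points $x_{ij}$, where $x_{ij}$ has $u_j$ in its $i$th pair of coordinates and zeros elsewhere. For $(j_1,\ldots,j_k)\in\{1,\ldots,m\}^k$, put
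$$
\omega=k^{-1/2}(u_{j_1},\ldots,u_{j_k}),\qquad\gamma=k^{-1/2}\{1+\cos(2\pi/m)\}/2,
$$
appending a zero to $\omega$ if $p$ is odd. The subgroup consists exactly of $x_{1j_1},\ldots,x_{kj_k}$.

Give the indices independent uniform priors. Changing one index alters the outcome distribution at two points, so the divergence between the corresponding laws of the sample is at most $n/(4km)$. By Fano's inequality, conditionally on the other indices, any estimator of $j_i$ errs with probability at least
$$
1-\{n/(4km)+\log2\}/\log m\ge1/2.
$$

Let $\hat\jmath_i$ maximize $\eta_{\hat\theta}(x_{ij})$ over $j$. If $\hat\jmath_i\ne j_i$, the values of $g_{\hat\theta}$ at $x_{i\hat\jmath_i}$ and $x_{ij_i}$ differ by at least $\log2$. Hence
$$
{\rm var}\{g_{\hat\theta}(R)\}\ge\frac{(\log2)^2}{2km}\sum_{i=1}^k1(\hat\jmath_i\ne j_i).
$$
By (A17), the Bayes risk is at least a constant multiple of $1/m$. Finally, $m\lesssim(n/k)/\log(en/k)$ and $d/4\le k\le d$. □

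### *Proof of Theorem 4*

Put $t=(\log n)^2$ and define $\gamma>0$ by $\gamma^2=\log\{n(\log n)^4/p\}$. Then $4\log\log n\le\gamma^2\le\log n$. Give $\omega$ the uniform prior on $\{\pm p^{-1/2}\}^p$, and write $I_\omega=1(\omega^{\rm T}X\ge\gamma)$. The subgroup probability $\epsilon$ tends to zero and satisfies
$$
\epsilon\asymp\gamma^{-1}e^{-\gamma^2/2}\ge(p/n)^{1/2}(\log n)^{-5/2}.
$$

By the identity of Plackett (1954), ${\rm cov}(I_\omega,I_{\omega'})=\Psi(\omega^{\rm T}\omega')$, where
$$
\Psi(u)=\frac1{2\pi}\int_0^u(1-z^2)^{-1/2}\exp\{-\gamma^2/(1+z)\}\,{\rm d}z.
$$
For $|u|\le\gamma^{-2}$ we have $|\Psi''(u)|\lesssim\gamma^2e^{-\gamma^2}$. Hence, on $[-1,1]$,
$$
\Psi(u)\le e^{-\gamma^2}u/(2\pi)+A\gamma^2e^{-\gamma^2}u^2+1(|u|>\gamma^{-2}).
$$

Let $\Omega$ have prior probability at least $e^{-t}$, and draw $\omega$ and $\omega'$ independently from the prior conditioned on $\Omega$. For any unit vector $v$, Hoeffding's inequality gives
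$$
{\rm pr}(|\omega^{\rm T}v|>z)\le2\exp(t-pz^2/2).
$$
Thus $E\{(\omega^{\rm T}v)^2\}\lesssim t/p$. It follows that both $E(\omega^{\rm T}\omega')=\|E\omega\|^2$ and $E\{(\omega^{\rm T}\omega')^2\}$ are at most $At/p$. For large $n$, therefore,
$$
E\{\Psi(\omega^{\rm T}\omega')\}\le\frac{A}{n\log n}+2\exp\{t-(\log n)^3/2\}<\frac1{2n}. \tag{A18}
$$

Let $P_\omega$ be the law of $(X,T,\delta)$. Let $P_*$ be the product of the marginal laws of $X$ and $(T,\delta)$, which does not depend on $\omega$. Then
$$
\frac{{\rm d}P_\omega}{{\rm d}P_*}=1+(I_\omega-\epsilon)h(T,\delta),\qquad h=\frac{f_1-f_0}{\epsilon f_1+(1-\epsilon)f_0}.
$$
Here $|h|\le1$, and the likelihood ratio is at least $1/2$. In particular, ${\rm var}_{P_\omega}(\phi)\ge{\rm var}_{P_*}(\phi)/2$.

Fix a query $\phi$. If $P_*\phi$ is not an admissible answer under $P_\omega$, then
$$
|P_\omega\phi-P_*\phi|>\{{\rm var}_{P_*}(\phi)/(2n)\}^{1/2}>0.
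$$
Let $\Omega$ be the set of $\omega$ for which this holds with a specified sign of the difference. If $\Omega$ is nonempty, averaging over it and applying the Cauchy–Schwarz inequality gives
$$
\frac1{2n}<P_*(h^2)\,E\{\Psi(\omega^{\rm T}\omega')\}\le E\{\Psi(\omega^{\rm T}\omega')\}.
$$
By (A18), $\Omega$ has prior probability below $e^{-t}$. The answer $P_*\phi$ is thus admissible outside a set of prior probability at most $2e^{-t}$.

Answer each query by $P_*\phi$ when that is admissible, and by $P_\omega\phi$ otherwise. Fix the internal randomness of the algorithm, and let $\theta_*$ be its output when all answers come from $P_*$. There are at most $e^t/8$ queries, so the actual output equals $\theta_*$ with prior probability at least $3/4$.

Finally, consider the set of $\omega$ for which ${\rm var}(\eta_{\theta_*}-I_\omega\log2)<\epsilon(\log2)^2/4$. Any two of its members satisfy ${\rm var}(I_\omega-I_{\omega'})<\epsilon$, and hence
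$$
\Psi(\omega^{\rm T}\omega')>\epsilon/2-\epsilon^2>1/(2n).
$$
By (A18), this set has prior probability below $e^{-t}\le1/4$. In view of (A17), $D(\hat\theta)\gtrsim\epsilon$ with prior probability at least $1/2$. Averaging over the internal randomness yields an $\omega$ with the asserted property. □
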